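# Utilitarian Distortion with Predictions and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filos-Ratsikas, Kalantzis and Voudouris showed that a deterministic voting mechanism, given rankings over $m$ candidates and a prediction of the voters' unit-sum values, can achieve consistency $\lambda m$ and robustness $m^3/\lambda$. They asked what is possible if some values can also be elicited reliably. We sharpen their theorem and extend it to this setting. Without queries, the optimal robustness is $(1+o(1))\,m^3/(27\lambda)$ for $1\ll\lambda\ll m$. With one value query per voter, we achieve consistency $O(\lambda^2)$ and robustness $O(m/\lambda)$ for every $\lambda\le m^{1/5}$, and prove that this is the entire tradeoff up to a logarithmic factor. With any fixed number $k\ge1$ of queries, the optimal robustness at consistency exactly $1$ is $\Theta(m^{1/k})$, and we give tight bounds on how it decreases when consistency is relaxed in large electorates. Along the way, we improve the best known unit-sum distortion of $k$-query mechanisms without predictions from $O(m^{1/k})$ to $O(m^{1/(k+2^{-k-1})})$. For one query this is $O(m^{4/5})$, and the exponent is optimal.

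## 1 Introduction

A voting mechanism usually sees how the voters rank the candidates, but not how much they value them. *Distortion* [Procaccia and Rosenschein, 2006; Boutilier et al., 2015] measures the social welfare lost as a result. When the values of each voter sum to one, the best deterministic mechanisms have distortion $\Theta(m^2)$ [Caragiannis and Procaccia, 2011; Caragiannis et al., 2017].

Two kinds of cardinal information can reduce this loss. *Value queries* [Amanatidis et al., 2021] are reliable but scarce. *Predictions* can describe the whole valuation profile, but may be wrong. A mechanism that uses a prediction is therefore judged both by its distortion when the prediction is accurate (*consistency*) and by its distortion in the worst case (*robustness*).

Filos-Ratsikas, Kalantzis and Voudouris [2025], henceforth FKV, determined up to constant factors what predictions achieve alone: consistency $\lambda m$ with robustness $m^3/\lambda$, for $\lambda\in[1,m]$. They proposed combining the two kinds of information as an open direction, and proved a negative result about it. Even if the $k$ highest values of every voter are known, bounded robustness forces consistency $\Omega(m/2^k)$. We let the mechanism choose which values to see.

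> What is the best tradeoff between consistency and robustness for a mechanism that is given a prediction and may ask each voter $k$ value queries?

### 1.1 Our Contribution

We consider deterministic mechanisms and unit-sum values. The number $k$ is fixed, and hidden constants may depend on it. Let $R_k(C)$ be the best robustness of a $k$-query mechanism with consistency at most $C$, and let
$$D_k=m^{1/(k+2^{-k-1})},\qquad\text{so that } D_1=m^{4/5} \text{ and } D_2=m^{8/17}.$$
The main theorem of FKV says that $R_0(C)\le m^4/C$ for $C\in[m,m^2]$, and that this is tight up to a constant. We prove the following.

**Theorem 1.1.**

1. *If $C=\omega(m)$ and $C=o(m^2)$, then $R_0(C)=(1+o(1))\,m^4/(27C)$.*
2. *For every $C\ge1$, we have $R_1(C)=O(m/\sqrt C+m^{4/5})$. This is tight up to a factor $O(\log m)$.*
3. *For every $k\ge1$, we have $R_k(1)=\Theta(m^{1/k})$.*
4. *For $k\ge2$ and elections with at least $m^2$ voters, $R_k(C)=\Theta\big((m/C^{k-1})^{1/k}\big)$ for every $C\ge1$ such that $(m/C^{k-1})^{1/k}\ge D_k$.*

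Part 1 improves the guarantee of FKV by a factor of $27$ in their own model, and no larger factor is possible. The other parts show that queries improve both guarantees polynomially. One query per voter moves the endpoints of the tradeoff from $(m,m^3)$ and $(m^2,m^2)$ to $(1,m)$ and $(m^{2/5},m^{4/5})$. In particular, the linear barrier on consistency disappears once the mechanism chooses its queries.

Our mechanisms check the prediction on some voters, and switch to a prediction-free procedure for the others when they find an error. The difficulty is that a voter who has been checked has no queries left. We arrange the checks so that, whenever an error appears, the welfare already verified pays for what remains unknown about these voters.

The prediction-free procedure has distortion $O(D_k)$, which is new even without predictions. We show that $D_1$ is optimal up to a logarithmic factor. We do not know whether $D_k$ is optimal for $k\ge2$.

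### 1.2 Related Work and Discussion

For one query and unit-sum values, Amanatidis et al. [2021] bounded the distortion between $\Omega(\sqrt m)$ and $O(m)$. For $k$ queries, Ebadian and Shah [2025] achieved $O(m^{1/k})$. This matches a lower bound of Amanatidis et al. [2024] for *unrestricted* values, and to our knowledge it was also the best upper bound for unit-sum values. Amanatidis et al. [2026] recently showed that $O(\log m)$ queries per voter suffice for constant distortion, and Bhaskar et al. [2026] studied randomized queries under unit-sum values. None of these works uses predictions.

The learning-augmented framework is due to Lykouris and Vassilvitskii [2021]. It was applied to metric distortion by Berger et al. [2024] and by Hastings and Richter [2026]. The idea of testing a prediction on part of the input, and falling back if the test fails, appears in online matching [Choo et al., 2024].

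We borrow three technical ingredients. Lemma 2.3 adapts the method of Ebadian and Shah [2025], which queries approximately stable committees [Jiang et al., 2020] of decreasing size. The lower bound in Section 3 is the instance of FKV with different proportions. Theorem 5.4 builds on the device of raising an unqueried value in a geometrically decreasing sequence [Amanatidis et al., 2024].

## 2 Preliminaries

There is a set $N$ of $n$ voters and a set $A$ of $m$ candidates. Voter $i$ has a valuation $v_i:A\to\mathbb R_{\ge0}$ with $\sum_xv_i(x)=1$. She reports a strict ranking $\succ_i$ such that $x\succ_iy$ implies $v_i(x)\ge v_i(y)$. Her first-ranked candidate is her *top*, and has value at least $1/m$. For $K\subseteq A$, we write $x\succ_iK$ if she ranks $x$ above every member of $K$.

For $B\subseteq N$, let $\mathrm{SW}_B(x)=\sum_{i\in B}v_i(x)$. We write $\mathrm{SW}=\mathrm{SW}_N$ and $\mathrm{OPT}=\max_x\mathrm{SW}(x)\ge n/m$.

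### 2.1 Mechanisms with Predictions and Queries

A *prediction* is a unit-sum profile $\hat{\mathbf v}$ consistent with the rankings. A *$k$-query mechanism* receives the rankings and the prediction, and adaptively asks for true values $v_i(x)$, at most $k$ per voter. It then returns a candidate $w$. We place no restriction on its running time.

Its *robustness* is the supremum of $\mathrm{OPT}/\mathrm{SW}(w)$ over all instances with $m$ candidates and all predictions. Its *consistency* is the same supremum restricted to $\hat{\mathbf v}=\mathbf v$.

We fix a candidate $\hat o$ of maximum predicted welfare, and write
$$p_i=\hat v_i(\hat o),\qquad W=\sum_{i\in N}p_i\ge n/m.$$

### 2.2 Certified Welfare

At any point of an execution, a unit-sum valuation is *compatible* with voter $i$ if it agrees with her ranking and her answers so far. Taking minima over compatible valuations $u$, define
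$$L_i(x)=\min_uu(x),\qquad \mu_i(q)=\min_u\sum_{x\in A}\min\{u(x),q\},\qquad \Lambda=\max_{x\in A}\sum_{i\in N}L_i(x).$$
We call $\Lambda$ the *certified welfare*. These quantities never decrease, and initially $\Lambda\ge\max\{1/m,\,n/m^2\}$.

Every mechanism in Sections 4 and 5 ends by returning a candidate that attains $\Lambda$, so its welfare is at least $\Lambda$. A bound of the form $\mathrm{SW}_B(x)\le R\Lambda$ stays valid once established, and such bounds can be added over disjoint sets of voters.

The first lemma shows that small values also certify welfare, because they force a voter to spread her unit of value widely.

**Lemma 2.1.** *Suppose that $\mu_i(q)\ge1/2$ for every $i\in B$. Then $L_i(x)\ge1/(4m)$ for each of the first $\lceil1/(4q)\rceil$ candidates $x$ of each $i\in B$, and $\Lambda\ge|B|/(16m^2q)$.*

*Proof.* Assume $B\neq\varnothing$ and let $r=\lceil1/(4q)\rceil$. The hypothesis gives $mq\ge1/2$, so $r\le m$. If $u$ is compatible with $i$ and $y$ is her $r$-th candidate, then
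$$1/2\le(r-1)q+m\,u(y)\le1/4+m\,u(y).$$
This proves the first claim. The second follows by averaging over the $m$ candidates. ∎

The hypothesis holds, in particular, for a voter whose top value has been revealed to be at most $q$.

**Lemma 2.2** (Jiang et al. [2020, Theorem 1]). *For any nonnegative weights $(q_i)_{i\in B}$ and integer $s\ge1$, there is a nonempty $K\subseteq A$ with $|K|\le s$ such that, for every $x\in A$,*
$$\sum_{i\in B:\,x\succ_iK}q_i\le\frac{32}{s}\sum_{i\in B}q_i.$$

The cited theorem gives this for unit weights. Rational weights follow by duplicating voters. Real weights follow by taking limits, since there are finitely many sets $K$.

**Lemma 2.3.** *Let $D\ge1$, let $(q_i)_{i\in B}$ be known nonnegative caps with sum $Q$, and let $0\le j\le k$. With $j$ queries per voter of $B$, one can ensure that, for every $x$,*
$$\sum_{i\in B}\min\{v_i(x),q_i\}=O\big(Q/D^j+D\Lambda\big).$$

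*Proof.* The case $j=0$ is trivial. Otherwise, take $K$ from Lemma 2.2 with $s=\lceil D^j\rceil$, and query each voter for her favorite member of $K$. The answers $a_i$ sum to at most $|K|\Lambda\le2D^j\Lambda$. Moreover,
$$\min\{v_i(x),q_i\}\le q_i\cdot\mathbf 1[x\succ_iK]+\min\{v_i(x),a_i\}.\tag{1}$$
The first terms sum to at most $32Q/D^j$. By induction with caps $a_i$, another $j-1$ queries make the second terms sum to $O(D\Lambda)$. ∎

## 3 Voting with Predictions Only

We begin in the model of FKV. Their mechanism uses only the predicted top values, whereas ours uses the whole prediction. The *plurality score* of a candidate is the number of voters whose top it is.

> **Mechanism 1** (parameters $C$ and $\pi\le1/m$).
> 1. If some candidate has plurality score at least $nm/C$, return it.
> 2. Otherwise, call a candidate *eligible* if its plurality score is at least $\pi n$. Return an eligible candidate of maximum predicted welfare.

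**Theorem 3.1.** *If $C=\omega(m)$ and $C=o(m^2)$, then $R_0(C)=(1+o(1))\,m^4/(27C)$.*

*Proof.* Fix $\xi\in(0,1)$. The theorem follows from the two bounds below by letting $\xi\to0$.

**Upper bound.** Run Mechanism 1 with $\pi=(1-\xi)\,27C/(2m^3)$, so that $m\pi=o(1)$. A candidate returned in Step 1 has welfare at least $n/C$. Its distortion is at most $C=o(m^4/C)$, so we may assume that the winner $w$ comes from Step 2.

A voter has value at most $1/2$ for every candidate other than her top. Hence $\mathrm{OPT}\le n/2+nm/C$, while $\mathrm{SW}(w)\ge\pi n/m$. The robustness is thus at most $(1+o(1))\,m/(2\pi)$.

For consistency, we may assume that the optimal candidate is one of the $t$ ineligible candidates. Let $G$ be the set of voters with an eligible top, and let $e_i$ be the total value of $i$ for eligible candidates. For $i\in G$, every value of $i$ is at most $e_i$, so $1\le(t+1)e_i$. With $E=\sum_{i\in G}e_i$, we get
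$$E\ge\frac{(1-m\pi)n}{t+1},\qquad \mathrm{SW}(w)\ge\frac{E}{m-t},\qquad \mathrm{OPT}\le E+\pi n+\frac{(t-1)\pi n}{2}.$$
Since $(m-t)(t+1)^2\le4(m+1)^3/27$, for large $m$ we have
$$\frac{\mathrm{OPT}}{\mathrm{SW}(w)}\le m+\frac{(m-t)(t+1)^2\pi}{2(1-m\pi)}\le m+(1-\xi+o(1))C\le C.$$

**Lower bound.** Take a rational $\pi=(1+\xi+o(1))\,27C/(2m^3)$ and $t=\lfloor2m/3\rfloor$. There are $t$ *light* candidates, each the top of $\pi n$ voters. The remaining voters are divided equally among $m-t-1$ *heavy* tops. Everyone ranks the last candidate, $o$, second, and voters with a heavy top rank the light candidates next. The prediction is uniform on the first two positions for voters with a light top, and on the first $t+2$ positions for the others.

The predicted welfare of $o$ is at least $t\pi n/2$. That of a heavy candidate is at most $n/((m-t-1)(t+2))$. Their ratio is at least $(2/27-o(1))m^3\pi>C$, so a mechanism with consistency $C$ returns $o$ or a light candidate.

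If it returns $o$, all true value may be on the tops, and its robustness is unbounded. If it returns a light candidate $w$, let the voters with top $w$ be uniform on $A$, and let all others be uniform on their first two positions. The distortion is then at least $(1-\pi)m/(2\pi)$. ∎

## 4 Voting with Queries Only

This section gives the procedure that our mechanisms use when the prediction fails.

**Theorem 4.1.** *For any set $B$ of unqueried voters, $k\ge1$ queries per voter of $B$ suffice to ensure $\mathrm{SW}_B(x)=O(D_k\Lambda)$ for every $x$. In particular, distortion $O(D_k)$ is achievable without a prediction.*

The idea is to query a committee one member at a time. Large answers certify welfare directly. Small answers identify many voters with widely spread values, on whom we recurse.

*Proof.* Write $D=D_k$, $e_j=j+2^{-j-1}$ and $q_j=D^{e_j}/m$. Then
$$q_k=1,\qquad q_0=\sqrt D/m,\qquad 2e_j-(j+1)=e_{j-1},\qquad q_{j-1}\le q_j\le Dq_{j-1}.$$
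We prove the following claim by induction on $j$. The theorem is part (a) for $j=k$.

*Claim. Suppose that every $i\in B$ has $j$ queries left and satisfies $\mu_i(q_j)\ge\frac12+\frac j{2k}$. Then one can ensure that*

- *(a) $\sum_{i\in B}\min\{v_i(x),q_j\}=O(D\Lambda)$ for every $x$, and*
- *(b) $|B|\,q_j=O(D^{j+1}\Lambda)$.*

For $j=0$, Lemma 2.1 gives $|B|q_0\le16m^2q_0^2\Lambda=16D\Lambda$, which implies both parts.

Let $j\ge1$ and $B\ne\varnothing$. Apply Lemma 2.2 with unit weights and $s=\lceil128kD^{e_j}\rceil\le129kD^{e_j}$. The number of pairs $(i,x)$ with $x\succ_iK$ is at most $32m|B|/s\le|B|/(4kq_j)$. Let $B^+$ consist of the voters who rank at most $1/(2kq_j)$ candidates above $K$. Then $|B^+|\ge|B|/2$.

Group the voters of $B^+$ by their favorite member of $K$. Process the groups from largest to smallest, querying each voter for that member. Stop after the first *heavy* group, meaning one whose answers $a_i$ sum to more than
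$$T=\frac{|B|\,q_j}{516k\,D^{j+1}}.$$
Let $P$ be the union of the $g$ queried groups that are not heavy. They are the $g$ largest of at most $s$ groups, so $|P|\ge g|B|/(2s)$. Therefore
$$\sum_{i\in P}a_i\le gT\le\frac{2sT}{|B|}\,|P|\le\frac{q_{j-1}}2\,|P|.\tag{2}$$
It follows that $B'=\{i\in P:a_i\le q_{j-1}\}$ contains at least half of $P$.

For $i\in B'$, a compatible valuation can exceed $q_{j-1}$ only above $K$. Hence $\mu_i(q_{j-1})\ge\mu_i(q_j)-1/(2k)$, and we can apply the induction hypothesis to $B'$. Its part (b) gives
$$|P|\,q_{j-1}=O(D^j\Lambda).\tag{3}$$

We now prove (b). If a heavy group was found, then $\Lambda>T$, which suffices. Otherwise $P=B^+$, so $|B|q_j\le2D|P|q_{j-1}$ and (3) applies.

For (a), apply Lemma 2.3 with caps $q_j$ and $j$ queries to the voters of $B$ outside the queried groups. By (b), they contribute $O(D\Lambda)$. For the queried groups, use inequality (1) with cap $q_j$. Its first terms sum to at most $32|B|q_j/s\le|B|q_j/D^j=O(D\Lambda)$. Its second terms are bounded as follows.

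- The heavy group, if there is one, contributes at most $\Lambda$.
- The set $B'$ contributes $O(D\Lambda)$, by part (a) of the induction hypothesis.
- To $P\setminus B'$ we apply Lemma 2.3 with caps $a_i$ and $j-1$ queries. By (2) and (3), it contributes $O(D\Lambda)$. ∎

For one query, the exponent cannot be improved, with or without a prediction.

**Theorem 4.2.** *Every $1$-query mechanism has robustness $\Omega(m^{4/5}/\log m)$.*

*Proof.* Let $t$ be the largest integer with $3t^5\le m$, and assume $t\ge4$. Take a candidate $o$ and disjoint sets $X,Y,Z,F$ of other candidates, of sizes $t^5,t^4,t^3,t^5$.

There is one voter for each $(x,y,z)\in X\times Y\times Z$ and each cyclic shift $(f_1,f_2,\dots)$ of a fixed order of $F$. Her ranking begins
$$x\succ y\succ z\succ f_1\succ\dots\succ f_{t^3}\succ o$$
and continues arbitrarily. Thus $n=t^{17}$, and $o$ is in position $t^3+4$. The $t^{12}$ voters with the same top form a *group*. Fix any prediction.

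**The answers.** A query at position 2 is answered $t^{-4}$, and the voter has *type 2*. A query at position 3 is answered $t^{-5}$, and the voter has *type 3*. Voters who are never queried count as type 2.

All other voters are *indexed*. The $j$-th indexed voter of a group, in order of querying, receives
$$r=\lceil j/t^9\rceil+2\in[3,\,t^3+2].$$
If she is queried at position 1, she has *type 1* and answers $1/r$. If she is queried at a position $p\ge4$, she has *type 4*. She then answers $t^{-5}$ if $p\le r$, and $0$ otherwise.

Let $w$ be the winner. We give each voter two compatible valuations.

**High valuations.** These vanish below $o$.

- Type 1: value $1/r$ at position 1, and the remainder split equally over positions $2,\dots,t^3+4$. Then $o$ gets at least $1/(4t^3)$.
- Type 2: value $t^{-4}$ at positions $2,\dots,t^3+4$, and the remainder on the top. Then $o$ gets $t^{-4}$.
- Type 3: value $t^{-5}$ at position 3, and the remainder split equally over the first two positions. Then $y$ gets at least $1/4$.
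- Type 4: the answered value at positions $4,\dots,p$, and the remainder split equally over the first three positions. Then $z$ gets at least $1/4$.

**Low valuations.** Let $\ell$ be the position of $w$ in the voter's ranking, and let $U_s$ be the uniform valuation on the first $s$ positions.

- Type 2: use $U_{t^4}$ if $\ell\le2$. Otherwise put all remaining value on the top, so that $w$ gets $0$.
- Type 3: use $U_{t^5}$ if $\ell\le3$. Otherwise use the high valuation, so that $w$ gets $0$.
- Type 1: if $2\le\ell\le r$, split the remainder equally over the $t^5$ positions after the top. Otherwise use $U_r$.
- Type 4 with answer $t^{-5}$: use $U_{t^5}$ if $\ell\le r$, and the high valuation otherwise.
- Type 4 with answer $0$: use $U_r$ if $\ell=1$, and $U_1$ otherwise.

An indexed voter thus gives $w$ at most $1/r$ if $\ell=1$, at most $t^{-5}$ if $2\le\ell\le r$, and $0$ if $\ell>r$.

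If $w=o$, the low valuations give $\mathrm{SW}(w)=0$ and we are done. Otherwise, at most $t^{15}$ voters rank $w$ above $o$. Give them their low valuations and give everyone else the high valuation. This profile agrees with all answers, so the mechanism returns $w$ on it.

**The welfare of $w$.** Let $n'$ be the number of indexed voters.

- If $w\in X$, then $\mathrm{SW}(w)\le t^{12}t^{-4}+t^9\sum_{a=1}^{t^3}\frac1{a+2}\le4t^9\ln t$.
- If $w\in Y$, then $\mathrm{SW}(w)\le t^{13}t^{-4}=t^9$.
- If $w\in Z$, then $\mathrm{SW}(w)\le t^{14}t^{-5}=t^9$.
- If $w\in F$, only indexed voters with $4\le\ell\le r$ contribute. In a group with $n_x$ indexed voters, this leaves at most $n_x/t^9$ possible positions $\ell$. Each is occupied by $w$ for $t^7$ voters of the group. Hence $\mathrm{SW}(w)\le\sum_x(n_x/t^2)\,t^{-5}=n'/t^7$.

Any other winner has welfare $0$. In all cases, $\mathrm{SW}(w)\le\max\{4t^9\ln t,\ n'/t^7\}$.

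**The optimum.** Let $h_a$ be the number of type-$a$ voters with a high valuation. Considering $o$, and averaging over $Y$ and over $Z$, gives
$$\mathrm{OPT}\ge\max\Big\{\frac{h_1}{4t^3},\ \frac{h_2}{t^4},\ \frac{h_3}{4t^4},\ \frac{h_4}{4t^3}\Big\}.$$
Since $\sum_ah_a\ge n/2$, we have $\mathrm{OPT}\ge t^{13}/32$. If $n'>t^{16}$, then $h_1+h_4\ge n'/2$, and so also $\mathrm{OPT}\ge n'/(16t^3)$. Whether or not $n'>t^{16}$, the distortion is at least $t^4/(128\ln t)$. ∎

## 5 Voting with Predictions and Queries

To *finish* means to apply Theorem 4.1 to all unqueried voters and then return a candidate attaining $\Lambda$.

### 5.1 Perfect Consistency

Our first mechanism verifies the welfare of $\hat o$ in batches. The size of each batch is proportional to the welfare already certified.

> **Mechanism 2.** Sort the voters by nonincreasing $p_i$, and repeat the following round.
> 1. Let $B$ be the set of unqueried voters among the first $\min\{n,\lceil2m\Lambda\rceil\}$.
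> 2. Query each voter of $B$ for $\hat o$.
> 3. Apply Lemma 2.3 to $B$ with caps $1$, $D=m^{1/k}$ and $j=k-1$.
> 4. If some answer for $\hat o$ differs from the prediction, or no unqueried voter remains, finish.

**Theorem 5.1.** *For every $k\ge1$, Mechanism 2 has consistency $1$ and robustness $O(m^{1/k})$.*

*Proof.* Let $B_t$ be the batch of round $t$, and let $\Lambda_t$ be the certified welfare after its Step 3. Since $\Lambda_0\ge1/m$, we have $|B_t|\le3m\Lambda_{t-1}$. Lemma 2.3 gives
$$\mathrm{SW}_{B_t}(x)=O\big(|B_t|/D^{k-1}+D\Lambda_t\big)=O(m^{1/k}\Lambda_t).$$

Since $W\ge n/m$, the first $b$ voters have $\sum p_i\ge b/m$ for every $b$. Hence $\Lambda_t\ge2\Lambda_{t-1}$ in every round but the last. The mechanism therefore terminates, and $\sum_t\Lambda_t\le3\Lambda$. The voters outside the batches contribute $O(D_k\Lambda)$, and $D_k\le m^{1/k}$. This proves the robustness bound.

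If the prediction is accurate, every voter is queried for $\hat o$, and so $\Lambda=\mathrm{OPT}$. ∎

### 5.2 The Tradeoff for One Query

Fix an integer $\lambda\in[1,m^{1/5}]$ and let $R=m/\lambda$. Let $\hat\tau_i$ be the predicted top value of voter $i$, and let $F_i$ be the set of her first $\lambda$ candidates.

A voter with small $p_i$ certifies little when queried for $\hat o$, and she may hide a large value in $F_i$. We therefore query such voters for $\hat o$ only when their sets $F_i$ overlap little. Where the sets overlap a lot, Lemma 2.1 certifies welfare instead.

> **Mechanism 3.** While $\Lambda<1/R$ and some voter is unqueried, query such a voter for her top. Let $N_0$ be the set of these voters. Partition the other voters with $p_i\ge1/(2m)$ into
> $$N_1=\{p_i\ge\tfrac1R\},\qquad N_2=\{p_i<\tfrac1R,\ \hat\tau_i>\tfrac1{4\lambda}\},\qquad N_3=\{p_i<\tfrac1R,\ \hat\tau_i\le\tfrac1{4\lambda}\}.$$
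> Ask the following queries one at a time. Finish as soon as an answer differs from the prediction, or after Step 4.
> 1. Query every voter of $N_1$ for $\hat o$.
> 2. Take the most frequent top in $N_2$. Query it for the voters of $N_2$ who rank it first.
> 3. Take a candidate that lies in the largest number $d$ of sets $F_i$ with $i\in N_3$. Query these $d$ voters for their tops.
> 4. Scan the other voters of $N_3$ by nonincreasing $p_i$. *Admit* $i$ if each $x\in F_i$ lies in $F_j$ for fewer than $d/\lambda$ previously admitted voters $j$. Query each admitted voter for $\hat o$.

**Theorem 5.2.** *Mechanism 3 asks at most one query per voter, and has consistency at most $56\lambda^2$ and robustness $O(m/\lambda)$.*

*Proof.* The steps query disjoint sets of voters. Suppose that $N_0\ne\varnothing$. Just before its last voter is queried, all answers are below $1/R$, so Lemma 2.1 gives
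$$\frac1R>\Lambda\ge\frac{(|N_0|-1)R}{16m^2}.$$
Hence $|N_0|\le17\lambda^2$. Each revealed top value is at most the final $\Lambda$, so
$$\mathrm{SW}_{N_0}(x)\le17\lambda^2\Lambda\quad\text{for every }x.\tag{4}$$

**Consistency.** Suppose that the prediction is accurate. We bound $\sum p_i$ over each class of voters.

- The set $N_1$ contributes at most $\Lambda$.
- Step 2 gives $\Lambda\ge|N_2|/(4\lambda m)$. So $N_2$ contributes at most $|N_2|/R\le4\lambda^2\Lambda$.
- By Lemma 2.1 with $q=1/(4\lambda)$, each voter of Step 3 certifies $1/(4m)$ for the candidate chosen in that step. So $d\le4m\Lambda$, and these voters contribute at most $d/R\le4\lambda\Lambda$.
- The set $G$ of admitted voters contributes at most $\Lambda$.

Now let $i$ be rejected in Step 4. Some $x\in F_i$ lies in $F_j$ for at least $d/\lambda$ admitted voters $j$ with $p_j\ge p_i$. Thus
$$p_i\le\frac\lambda d\sum_{j\in G:\,x\in F_j}p_j.$$
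Each $x$ is used in this way by at most $d$ voters, and each $F_j$ has $\lambda$ elements. The rejected voters therefore contribute at most $\lambda^2\sum_{j\in G}p_j\le\lambda^2\Lambda$.

The voters with $p_i<1/(2m)$ contribute at most $W/2$. Together with (4), this gives $W/2\le28\lambda^2\Lambda$.

**Robustness.** If $N_0=N$, then (4) suffices, because $\lambda^2\le R$. Otherwise $1\le R\Lambda$, which pays for the one voter of Steps 1–4 whose answer may differ from the prediction. Fix $x$, and consider the voters whose answers agree with the prediction.

- Step 1 has at most $R\Lambda$ of them, so they contribute at most $R\Lambda$ to $\mathrm{SW}(x)$.
- Those of Step 2 share a top and revealed its value, so they contribute at most $\Lambda$.
- Step 3 has at most $4m\Lambda$ of them, each with all values at most $1/(4\lambda)$. They contribute at most $R\Lambda$.
- If Step 4 is reached, then Step 3 was completed and $d\le4m\Lambda$. At most $d/\lambda+1\le5R\Lambda$ admitted voters have $x\in F_i$. The others have $v_i(x)\le1/\lambda$, and there are at most $2m\Lambda$ of them. The total is at most $7R\Lambda$.

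The voters handled when finishing contribute $O(m^{4/5}\Lambda)=O(R\Lambda)$. Adding (4) gives $\mathrm{OPT}=O(R\Lambda)$. ∎

### 5.3 The Tradeoff for More Queries

Let $k\ge2$, and let $\lambda\ge1$ be such that $R=(m/\lambda^{k-1})^{1/k}\ge D_k$. Since $m\le D_k^{k+1}\le R^{k+1}$, we have $\lambda^{k-1}\le R$. Define
$$\beta=R/m=(\lambda R)^{-(k-1)},\qquad h_i(x)=\hat v_i(x)\cdot\mathbf 1[\hat v_i(x)>\beta],\qquad H=\max_x\sum_{i\in N}h_i(x).$$
The mechanism uses one query to verify a target candidate, and the others to verify upper bounds on all values.

> **Mechanism 4.**
> 1. If $H\le W/\lambda$, set $z=\hat o$, $P=N$ and $\rho=\lambda R$. Otherwise, let $z$ attain $H$, and set $P=\{i:h_i(z)>0\}$ and $\rho=R$.
> 2. Let $u_i(x)$ be the smallest of $1,\rho^{-1},\dots,\rho^{-(k-1)}$ that is at least $\hat v_i(x)$. With $\ell=\ln(2n(m+1))$, order $P$ so that every prefix $B$ and every candidate $x$ satisfy
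> $$\sum_{i\in B}u_i(x)\le8R\sum_{i\in B}\hat v_i(z)+9R\ell.\tag{5}$$
> 3. Process $P$ in this order. Query each voter for $z$. For each $j\in\{1,\dots,k-1\}$, also query her highest-ranked candidate of predicted value at most $\rho^{-j}$, if there is one.
> 4. Finish as soon as an answer differs from the prediction, or when $P$ is exhausted.

**Theorem 5.3.** *Mechanism 4 is well defined. For $n\ge m^2$, it has consistency at most $\lambda$ and robustness $O\big((m/\lambda^{k-1})^{1/k}\big)$.*

*Proof.* Let $V=\sum_{i\in P}\hat v_i(z)$. In both cases of Step 1, $V\ge W/\lambda$. Since $\rho^{-(k-1)}\ge\beta$, we have $u_i(x)\le\rho\,h_i(x)+\rho^{-(k-1)}$. Hence
$$\sum_{i\in P}u_i(x)\le\rho H+|P|\rho^{-(k-1)}\le2RV.\tag{6}$$
To see the last inequality in the first case, note that the two terms are at most $RW$ and $nR/m\le RW$. In the second case, $V=H$ and $|P|\le H/\beta$, so they are at most $RH$ and $\lambda^{k-1}H\le RH$.

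We next show that the order in Step 2 exists. Let $S$ be the sum of a sample drawn without replacement from numbers in $[0,1]$. By Hoeffding [1963, Theorem 4], the expectation of a continuous convex function of $S$ is at most its expectation under sampling with replacement. Thus $\mathbb Ee^{S}\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$, and so
$$\Pr[S\ge2\mathbb ES+\ell]\le e^{-\ell},\qquad \Pr[S\le\mathbb ES/2-\ell]\le e^{-\ell}.$$
Order $P$ uniformly at random, and write $\nu=|B|V/|P|$ for a prefix $B$. By (6) and a union bound over at most $n(m+1)$ events, with probability at least $1/2$ all prefixes and candidates satisfy
$$\sum_{i\in B}u_i(x)\le4R\nu+\ell,\qquad \nu\le2\sum_{i\in B}\hat v_i(z)+2\ell.$$
These inequalities imply (5). The mechanism takes the first order that satisfies (5).

If the prediction is accurate, then $\Lambda\ge V\ge W/\lambda$, which proves the consistency bound.

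In general, the processed voters whose answers all agree with the prediction form a prefix $B$. They satisfy $v_i(x)\le u_i(x)$ for all $x$, and $\sum_{i\in B}\hat v_i(z)\le\Lambda$. At most one other voter is queried before finishing. By (5) and Theorem 4.1,
$$\mathrm{OPT}\le O(R\Lambda)+9R\ell+1.$$
Since $R\le\sqrt m$ and $n\ge m^2$, for large $m$ we have $9R\ell+1\le n/(2m)\le\mathrm{OPT}/2$. For bounded $m$, the bound $\Lambda\ge n/m^2$ suffices. ∎

### 5.4 Matching Lower Bounds

**Theorem 5.4.** *Let $1\le C\le m^{1/(2k)}$. Even if $n\ge m^2$, every $k$-query mechanism with consistency at most $C$ has robustness*
$$\Omega\Big(\frac{m}{\sqrt C\,\log(2C)}\Big)\ \text{ if }k=1,\qquad\qquad \Omega\big((m/C^{k-1})^{1/k}\big)\ \text{ if }k\ge2.$$

*Proof.* Assume that $m$ is large, and let $\gamma=(k+2)^{-2}$. In both cases, a ranking consists of a *head* of total predicted value at most $1/2$, then a *trunk*, and then all other candidates, with predicted value $0$.

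**The trunk.** It depends on integers $h\ge1$ and $M\ge2(h+1)$, chosen below. Take a complete binary tree of candidates with $2^h$ leaves, and a common list of $k+1$ *blocks* of $M$ candidates each. Each voter is assigned a leaf. Her trunk is the path from this leaf to the root, followed by the blocks. Every combination of a head and a leaf occurs equally often, with any desired multiplicity.

The predicted value is $(k+1)\varepsilon$ on the path, and $(k+1)\varepsilon,k\varepsilon,\dots,\varepsilon$ on the successive blocks. Here $\varepsilon$ is determined by the unit sum, which gives
$$\varepsilon\ge\gamma/M,\qquad(k+1)\varepsilon\le1/M.$$
The root has predicted welfare at least $\gamma n/M$, and a leaf has at most $n/(2^hM)$.

Every voter has a block that receives no query. Lowering its values uniformly by at most $\varepsilon$ preserves her ranking and her answers. So *we can release any amount of value up to $\gamma$ for use elsewhere.*

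Answer all queries according to the prediction, and let $w$ be the winner. In both cases below, consistency forces $w$ to be a block candidate or a non-leaf tree node. Voters whose trunk avoids $w$ keep their predicted valuations, and give $w$ value $0$.

For any other voter $i$, let $S_i$ be the nonempty set of nodes on her path that she ranks above $w$. The last node of $S_i$ is the root if $w$ is a block candidate, and a child of $w$ otherwise. So it is one of at most two candidates. We now change these voters' valuations without changing any answer.

**Case $k=1$.** Let $c$ be the smallest power of two with $c\ge256\sqrt C$. Let $h=2\log_2c$ and $M=\lfloor m/(2c)\rfloor$. Then $1/M\le1/c\le\gamma/(h+2)$. The head is a single candidate from a set of size $cM$, with predicted value $1/c$. The construction uses at most $cM+2c^2+2M\le m$ candidates.

Heads and leaves have predicted welfare at most $n/(c^2M)$. Since $\gamma c^2>C$, the winner is as claimed. We modify voter $i$ as follows.

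- If her query is in $S_i$, move all value from $w$ and the candidates below it to her top.
- If her query is at her top, raise $S_i$ to $1/c$ and split the remainder equally over all other candidates. Then $v_i(w)\le1/(cM)$.
- Otherwise, raise her top and $S_i$ to $\gamma/(h+2)$, using released value. Then $v_i(w)\le1/M$.

In each case, the last node of $S_i$ has value at least $\frac{\gamma M}{h+2}\,v_i(w)$. Hence $\mathrm{OPT}\ge\frac{\gamma M}{2(h+2)}\,\mathrm{SW}(w)$, as required.

**Case $k\ge2$.** Let $c=2^h$ be the smallest power of two with $c\ge4C/\gamma$. Let $r$ be the largest integer with
$$M:=r^kc^{k-1}\le m/(2k+3).$$
Then $r=\Theta((m/C^{k-1})^{1/k})$, and the bound on $C$ gives $r\ge c$. Take a cyclically ordered set $X_0$ of $M$ candidates, and sets $X_j$ of $(cr)^{k-j}$ candidates for $1\le j\le k-1$. All these sets are disjoint, and at most $(2k+3)M\le m$ candidates are used in total.

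A head consists of $k-1$ *segments*.

- Segment 1 starts with a top from $X_0$, of predicted value $1/c$. It continues with a member of $X_1$ and then the $c$ cyclic successors of the top, each of predicted value $1/(cr)$.
- For $2\le j\le k-1$, segment $j$ is one member of $X_j$, of predicted value $(cr)^{-j}$.

Every head candidate and every leaf has predicted welfare at most $2n/(cM)$. Since $\gamma c/2>C$, the winner is again as claimed. Call $S_i$ segment $k$.

Suppose first that all $k$ segments of voter $i$ are queried. Then each is queried once, and nothing else is. Set her values for $w$ and all candidates below it to $0$. If her top is unqueried, move the freed value there. Otherwise, split it equally among the other $c+1$ candidates of segment 1. Their common value is then at most $1/(c+1)<1/c$, so the ranking is respected.

Suppose instead that some segment $j$ is unqueried. If $j=1$, raise her first two values to $\gamma/2$. If $j\ge2$, raise the segment to $(cr)^{-(j-1)}$, the value just before it; this costs at most $(h+1)/(cr)\le\gamma$. In either case we pay with released value, and $v_i(w)\le1/M$.

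Let $n_j$ be the number of voters raised at segment $j$. Then $\mathrm{SW}(w)\le\sum_jn_j/M$. Average over $X_j$ if $j<k$, and over the at most two last nodes if $j=k$. For every $j$, this gives
$$\mathrm{OPT}\ge\frac\gamma2\cdot\frac{n_j}{(cr)^{k-1}}=\frac{\gamma r}{2}\cdot\frac{n_j}M.$$
Therefore $\mathrm{OPT}\ge\frac{\gamma r}{2k}\,\mathrm{SW}(w)$. ∎

*Proof of Theorem 1.1.* Part 1 is Theorem 3.1. For the upper bound in part 2, use Theorem 5.1 if $C<56$, and otherwise Theorem 5.2 with $\lambda=\lfloor\min\{\sqrt{C/56},\,m^{1/5}\}\rfloor$. The lower bound follows from Theorem 5.4 for $C\le m^{2/5}$, and from Theorem 4.2 for larger $C$. Part 3 follows from Theorems 5.1 and 5.4. Part 4 follows from Theorems 5.3 and 5.4, since in its range $C\le C^{k-1}\le m^{1/(k2^{k+1}+1)}\le m^{1/(2k)}$. ∎

## 6 Conclusion and Open Problems

We determined the leading constant of the tradeoff without queries, the whole tradeoff with one query up to a logarithmic factor, and the optimal robustness at perfect consistency for every fixed positive number of queries.

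For $k\ge2$, two questions remain. Is $D_k$ the best distortion achievable without predictions? If so, Theorem 5.3 covers the entire tradeoff for large electorates. And does that theorem hold without the assumption $n\ge m^2$?

Our mechanisms abandon the prediction at the first discrepancy, so it would also be useful to obtain guarantees that degrade gradually with a prediction error. Finally, the combination of predictions and queries can be studied for one-sided matching, the second setting of FKV.
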